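# A necessary and sufficient condition for distributed optimization with delayed relative measurements and unknown exosystems under a directed network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-integrator agents on a strongly connected digraph that must reach the minimizer of a strongly convex sum of local costs with Lipschitz gradients. Each agent observes only its own gradient and delayed relative states. The delays are bounded, unknown, time-varying and link-dependent, and the disturbances come from unknown linear exosystems with imaginary spectrum. For given bounds on these data, we prove that a protocol working for all admissible instances exists if and only if a cut condition holds. The condition concerns each nonempty set of agents containing no group whose total cost is known to be strongly convex: on some boundary link, the range of the delay times the least disturbance bandwidth in the set must be below π. Exponential convergence is then achievable. If all local costs are strongly convex, the condition is void, and one protocol converges asymptotically for all bounded delays and all such exosystems. The protocols use a common clock, knowledge of the graph and exact measurements, and they are not computationally efficient.

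**Keywords:** distributed optimization, time-varying delay, unknown exosystem, directed network, Turán–Nazarov inequality.

## 1 Introduction

In distributed optimization, the agents of a network seek the minimizer of a sum of private costs. When the decision variables are physical states, the information from neighbors arrives late and the motion is perturbed by the environment.

Each difficulty has its own literature. Time-varying delays were treated by linear matrix inequalities (LMIs) in [19], and constant delays by passivity in [10]. Disturbances were rejected by an internal model in [16], by an adaptive internal model in [17], and by sliding modes in [20]. If auxiliary variables can be exchanged, bounded delays on digraphs can be accommodated by a small step size [6, 14]. For the two difficulties together, sufficient LMI conditions were given in [15] for undirected networks and in [7] for constraint-coupled problems. The fragility of networked internal models under transmission delays was studied in [1].

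The closest work is that of Xu, Yu, Huang and Jiang [18]. Their protocol needs only the local gradient and delayed relative states, so an agent neither measures its own state nor transmits auxiliary variables. Theorem 2 of [18] asserts asymptotic convergence for a strongly connected weight-balanced digraph, strongly convex local costs with Lipschitz gradients, a known exosystem, and a common delay below an explicit bound.

That result, like [7, 15], gives only a sufficient condition. Here we keep the agent dynamics and the kind of measurements used in [18], and determine exactly when the problem can be solved. We know of no earlier characterization of this type. The contributions are the following.

1. For a class of problems with given bounds on a strongly connected digraph, a cut condition is necessary and sufficient for solvability, and it yields exponential convergence (Theorem 2). The graph may be unbalanced, the local costs nonconvex, the delays link-dependent, and the exosystems different and unknown. The size of the delays does not enter the condition. Only their range of variation does.

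2. For strongly convex local costs with Lipschitz gradients, the delay restriction of [18] disappears. One protocol, depending only on the graph and the dimension, converges for every bounded delay and every exosystem with imaginary spectrum, of unknown order and frequencies (Theorem 3 and Corollary 1).

3. If only the total cost is known to be strongly convex and the disturbance frequencies are at most $\omega>0$, the exact worst-case limit for both time-varying delays and aperiodic sampling intervals is $\pi/\omega$ (Corollary 2).

These are solvability results, proved with a new hybrid protocol. We make no claim about the delay margin of the much simpler protocol of [18].

Several ingredients are borrowed. Aliasing is classical, and the use of Wirtinger's inequality for irregular samples follows [9]. Sending bits by motion appears in [5], and shrinking quantizers in [2]. Our elimination rule adapts the halving algorithm [11] in its bandit form, recalled in [4]. Running through growing model classes is a standard idea of universal adaptive control [12].

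Section 2 contains the preliminaries and the problem. Section 3 gives the protocol and the main results, Section 4 an example, and Section 5 the conclusion.

**Notations.** The Euclidean norm is $\|\cdot\|$, the imaginary unit is $\mathrm i$, and $w\in\mathbb R^n$ is a fixed unit vector. For a function $e$, put $\|e\|_I=\sup_{t\in I}\|e(t)\|$. For a tuple $e=(e_1,\dots,e_N)$, put $\|e\|_I=\max_i\|e_i\|_I$. The measure of $I\subset\mathbb R$ is $|I|$, and $\#$ denotes cardinality.

## 2 Preliminaries

### 2.1 Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without loops, with $\mathcal V=\{1,\dots,N\}$ and $N\ge2$. A link $(j,i)$ carries information to agent $i$, and $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. For $K\subseteq\mathcal V$, the boundary $\partial K$ consists of the links with exactly one end in $K$, in either direction.

### 2.2 Definitions and lemmas

Let $\mathcal T_q(\omega)$ be the set of functions $e:\mathbb R\to\mathbb R^n$ such that

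$$\prod_{k=1}^q\Big(\frac{d}{dt}-\mathrm i\lambda_k\Big)e=0\quad\text{for some }\lambda\in[-\omega,\omega]^q.$$

This set is invariant under time shifts and scalar multiplication. It is not a linear space in general, but $\mathcal T_q(\omega)\pm\mathcal T_{q'}(\omega)\subseteq\mathcal T_{q+q'}(\omega)$.

**Lemma 1.** (Turán–Nazarov inequality; see [13] and [8, Theorem 1.1].) *There is an absolute constant $A\ge1$ such that*

$$\|e\|_I\le\big(A|I|/|E|\big)^{q-1}\|e\|_E$$

*for every $e\in\mathcal T_q(\omega)$, every bounded interval $I$, and every measurable $E\subseteq I$ with $|E|>0$.*

The cited statement concerns scalar sums $\sum_{k=1}^qc_k\mathrm e^{\mathrm i\lambda_kt}$ with real $\lambda_k$ and complex $c_k$. Repeated frequencies follow by continuous dependence of solutions on $\lambda$. The vector case follows by taking inner products with unit vectors.

**Lemma 2.** (i) *Every sequence in $\mathcal T_q(\omega)$ that is bounded in $\|\cdot\|_{[0,1]}$ has a subsequence converging locally uniformly to an element of $\mathcal T_q(\omega)$.*

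(ii) *There is $\kappa=\kappa(n,q,\omega)$ with the following property. If $I$ is a compact interval with $|I|\ge1$, $R>0$ and $0<\varepsilon<1$, then $\{e\in\mathcal T_q(\omega):\|e\|_I\le R\}$ is a union of at most $(2|I|/\varepsilon)^\kappa$ sets of diameter at most $\varepsilon R$ in $\|\cdot\|_I$.*

*Proof.* Put $z_1=e$ and $z_{k+1}=\dot z_k-\mathrm i\lambda_kz_k$. Then $z=(z_1,\dots,z_q)$ solves $\dot z=(H_\lambda\otimes I_n)z$, where $H_\lambda=\mathrm i\operatorname{diag}(\lambda)+Z$ and $Z$ is the upper shift matrix. Let $e_{\lambda,\xi}$ be the first block of the solution with $z(0)=\xi\in\mathbb C^{qn}$.

The quantity $\|e_{\lambda,\xi}\|_{[0,1]}$ is continuous and positive on the compact set $\{\lambda\in[-\omega,\omega]^q,\ \|\xi\|=1\}$. Hence

$$\|\xi\|\le c\,\|e_{\lambda,\xi}\|_{[0,1]}\tag{1}$$

with $c=c(n,q,\omega)$. Extracting a convergent subsequence of $(\lambda,\xi)$ proves (i).

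For (ii), we may take $I=[0,T]$ and $R=1$. The diagonal part of $H_\lambda$ generates a unitary group and $Z$ is strictly triangular, so the variation-of-constants series terminates. For $t\ge0$ this gives $\|\mathrm e^{tH_\lambda}\|\le\sum_{k<q}t^k/k!\le(1+t)^{q-1}$. Duhamel's formula then yields

$$\|\mathrm e^{tH_\lambda}-\mathrm e^{tH_{\lambda'}}\|\le t(1+t)^{2q-2}\|\lambda-\lambda'\|.$$

By (1), the relevant pairs $(\lambda,\xi)$ lie in a bounded set independent of $T$. On that set, the map $(\lambda,\xi)\mapsto e_{\lambda,\xi}$ is Lipschitz for $\|\cdot\|_I$ with constant $O(T^{2q})$. Cutting it into cubes with sides of order $\varepsilon T^{-2q}$ proves (ii). ∎

**Lemma 3.** *Let $e\in\mathcal T_q(\omega)$, $\Delta\ge0$ and $\Delta\omega<\pi$. If $e$ has a zero in $[t,t+\Delta]$ for every $t\ge0$, then $e=0$.*

*Proof.* Suppose $e\ne0$. Its zeros are isolated, so $\Delta>0$, and there are zeros $a_0<a_1<\cdots$ tending to infinity with gaps at most $\Delta$. Wirtinger's inequality on each gap gives

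$$\int_{a_0}^{a_k}\|e\|^2dt\le\frac{\Delta^2}{\pi^2}\int_{a_0}^{a_k}\|\dot e\|^2dt.$$

Let $t^d$ be the highest power occurring in $e$. Then

$$e=t^d\sum_\lambda c_\lambda\mathrm e^{\mathrm i\lambda t}+O(t^{d-1}),\qquad \dot e=t^d\sum_\lambda\mathrm i\lambda c_\lambda\mathrm e^{\mathrm i\lambda t}+O(t^{d-1}),$$

where the $\lambda\in[-\omega,\omega]$ are distinct and some $c_\lambda\ne0$. Divide the inequality by $a_k^{2d+1}/(2d+1)$ and let $k\to\infty$. The cross terms vanish, leaving $\sum\|c_\lambda\|^2\le(\Delta\omega/\pi)^2\sum\|c_\lambda\|^2$. This is a contradiction. ∎

### 2.3 Problem formulation

The agents obey

$$\dot x_i=u_i+d_i,\qquad \dot v_i=B_iv_i,\qquad d_i=C_iv_i,\tag{2}$$

with $x_i\in\mathbb R^n$ and a continuous initial history. Agent $i$ measures only

$$g_i(t)=\nabla f_i\big(x_i(t)\big),\qquad y_{ij}(t)=(x_i-x_j)\big(t-\tau_{ij}(t)\big),\quad j\in\mathcal N_i.\tag{3}$$

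Let $\mathcal S$ be a family of nonempty subsets of $\mathcal V$ with $\mathcal V\in\mathcal S$. It lists the groups whose total cost is known to be strongly convex.

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** Each $\nabla f_i$ is $l$-Lipschitz, and $F_S=\sum_{i\in S}f_i$ is $m$-strongly convex for every $S\in\mathcal S$. Here $0<m\le l$.

**Assumption 3.** Each $B_i$ has order at most $s$ and spectrum in $\{\mathrm i\lambda:|\lambda|\le\omega_i,\ \lambda\in\mathbb R\}$. Here $s\ge2$ and $\omega_i\ge0$.

**Assumption 4.** The delays are measurable, with $0\le\tau_{ij}(t)\le\bar\tau$ and $|\tau_{ij}(t)-\tau_{ij}(t')|\le\Delta_{ij}$ for all $t,t'$. Here $0\le\Delta_{ij}\le\bar\tau$.

The data $\mathcal G,n,\mathcal S,m,l,s,(\omega_i),\bar\tau,(\Delta_{ij})$ define a *class* $\mathcal P$. An *instance* consists of admissible costs, exosystems, delays and initial values. Let $x^*$ be the minimizer of $F_{\mathcal V}$.

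A *protocol* determines each $u_i(t)$ from $t$ and the measurements (3) of agent $i$ up to time $t$. It may depend on $i$ and on the class data, but not on the instance. It *solves* $\mathcal P$ if, for every instance, the closed loop has a solution on $[0,\infty)$ and every such solution satisfies $x_i(t)\to x^*$ for all $i$.

The cut condition is:

$$\text{for every nonempty }K\subseteq\mathcal V\text{ containing no member of }\mathcal S,\qquad \min_{(j,i)\in\partial K}\Delta_{ij}\cdot\min_{k\in K}\omega_k<\pi.\tag{C}$$

**Remark 1.** Repeated eigenvalues are allowed, so the disturbances may grow polynomially. The delays may be discontinuous, and no time stamps are available. In the setting of [18], all singletons belong to $\mathcal S$, so (C) is void.

**Remark 2.** Suppose all $\omega_i$ equal $\omega$. Keep the links with $\Delta_{ij}\omega<\pi$ and forget their directions. Then (C) says that each connected component of the resulting graph contains a member of $\mathcal S$.

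## 3 Main results

We first turn the problem into one of learning a single unknown signal. Put $p=s+1$, $q=2p$, $\mathcal F=\prod_i\mathcal T_p(\omega_i)$, and

$$h_i(t)=x_i(0)-x^*+\int_0^td_i(t')\,dt'.$$

By the Cayley–Hamilton theorem, $h=(h_1,\dots,h_N)\in\mathcal F$. Agent $i$ will choose a continuous, piecewise smooth $U_i$ with $U_i(0)=0$ and apply $u_i=-\dot U_i$. Then

$$x_i(t)-x^*=h_i(t)-U_i(t).\tag{4}$$

From now on, $\kappa$ denotes the sum of the exponents $\kappa(n,q,\omega_i)$, so that Lemma 2(ii) applies to $N$-tuples.

### 3.1 Optimization protocol under time-varying delays

The parameters are numbers $T_0\ge1$ and $c_1,c_2,\Lambda>0$, and positive integers $b,M$. They are fixed in the proof of Theorem 2. Write $\varepsilon=2^{-b}$ and $c_3=(2c_2+2)/c_1$. All choices below follow rules agreed in advance, so agents with the same data make the same choice.

**Slots.** Time is divided into slots of length $1+\bar\tau+T_0$. In the slot starting at $t'$, agent $i$ *plays* a smooth function $\psi$ by setting

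$$U_i(t)=\psi(t)+\big(U_i(t')-\psi(t')\big)\max\{0,\,1-(t-t')\}.\tag{5}$$

Let $\theta=t'+1+\bar\tau$. Then $U_i=\psi$ on the *window* $W=[\theta-\bar\tau,\theta+T_0]$. Measurements are read only on $[\theta,\theta+T_0]$, so they involve only states on $W$. Define the residuals

$$r_i=\sup_{t\in[\theta,\theta+T_0]}\Big(\|g_i(t)-g_i(\theta)\|+\max_{j\in\mathcal N_i}\|y_{ij}(t)\|\Big),\qquad r=\Big\|\sum_ig_i(\theta)\Big\|+\max_ir_i.\tag{6}$$

**Broadcasts.** Suppose $\|h-\hat h\|_W\le R$. Let agent $j$ play $\hat h_j\pm\rho w$, while every other agent $i$ plays $\hat h_i$. By (4), whenever $j\in\mathcal N_i$,

$$\|y_{ij}(\theta)\mp\rho w\|\le2R.\tag{7}$$

If the amplitude $\rho$ exceeds $2R$, the sign of $w^{\mathsf T}y_{ij}(\theta)$ transmits one bit without error. By Assumption 1, the agents can be ordered from any source so that each later agent has an earlier in-neighbor. Repeating the bit in this order delivers it to everyone in $N$ slots. We call this a *broadcast around $\hat h$*.

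**Start-up.** This phase takes $(N+1)^2$ slots and ends at time $t_0$.

1. All agents play $0$ for one slot. Agent $i$ computes $\sigma_i=\|g_i(\theta)\|+r_i$ and sets $\rho_i=8N^2\Lambda\sigma_i$.
2. The agents take turns cyclically for $N^2$ slots. In its turn, agent $j$ plays $\rho_jw$ and the others play $0$. Each $i$ with $j\in\mathcal N_i$ replaces $\rho_i$ by $\max\{\rho_i,\|y_{ij}(\theta)\|\}$.
3. An agent with $\rho_i=0$ plays $0$ from then on. Otherwise it sets $k_i=\lceil\log_2\rho_i\rceil$. The two bits of $k_1\bmod4$ are broadcast around $0$, each sender $j$ using amplitude $\rho_j$. Agent $i$ identifies $k_1$ among $k_i-1,k_i,k_i+1$ and sets $R_0=2^{k_1}$.

**Epochs.** Epoch $k\ge0$ occupies $I_k=[t_0+kT,\,t_0+(k+1)T]$. It consists of $M$ rounds of length $T_1$, so $T=MT_1$. At its start, the agents share $R=2^{-k}R_0$, an estimate $\hat h\in\mathcal F$, and vectors $\hat g_1,\dots,\hat g_N$. Initially $\hat h=0$ and $\hat g_i=0$.

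1. *List.* By Lemma 2(ii), applied to $\eta-\hat h$, split $\{\eta\in\mathcal F:\|\eta-\hat h\|_{I_k}\le R\}$ into at most $(2T/\varepsilon)^\kappa$ nonempty sets of diameter at most $\varepsilon R$ on $I_k$. Form a list $\mathcal H$ with one element from each set.

2. *Test.* Each round opens with a test slot, with window $W$. Choose $\eta\in\mathcal H$ for which
$$\mathcal H(\eta)=\{\eta'\in\mathcal H:\|\eta'-\eta\|_W\le\varepsilon R\}$$
has the most elements. Agent $i$ plays $\eta_i$.

3. *Report.* Agent $i$ rounds $(r_i,\,g_i(\theta)-\hat g_i)/R$ to a fixed finite grid that approximates the ball of radius $6l+5$ within $\varepsilon/(N+1)$. The rest of the round is used to broadcast these grid points around $\hat h$ with amplitude $3R$. All agents reconstruct approximations $\tilde g_i$ of $g_i(\theta)$ and, through (6), an approximation $\tilde r$ of $r$. The round is *accepted* if $\tilde r\le(2c_2+1)\varepsilon R$. Otherwise $\mathcal H(\eta)$ is deleted from $\mathcal H$.

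4. *Update.* After $M$ rounds, choose $\hat h^+\in\mathcal H$ that is within $(c_3+1)\varepsilon R$ of the tested function on the test window of every accepted round. Let $\hat g_i^+$ be the value of $\tilde g_i$ in the last accepted round. These are the data of the next epoch.

A grid point takes $O(b)$ bits. Hence $T_1\le c_4b$, where $c_4$ depends only on the class and on $T_0$. The input in each slot is determined by earlier measurements, so the closed loop is well posed as long as the instructions can be executed.

**Remark 3.** Without time stamps, a test reveals the size of the error only up to a constant factor. This is enough for two reasons. The list has polynomial size in $T$, so only $O(\log T)$ tests fail. Lemma 1 then extends the accuracy of the successful tests to the next epoch, with no need for separated frequencies.

The first theorem relates the residual to the distance from the optimal solution.

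**Theorem 1.** *Let Assumptions 1–4 and (C) hold, and let $q\ge1$. There are $T_0\ge1$ and $c_1,c_2>0$, depending only on $q$ and the class, with the following property. If $x_i-x^*$ coincides on $W=[\theta-\bar\tau,\theta+T_0]$ with some $e_i\in\mathcal T_q(\omega_i)$ for every $i$, then*

$$c_1\|e\|_W\le r\le c_2\|e\|_W.\tag{8}$$

*Proof.* Since $\sum_i\nabla f_i(x^*)=0$, the upper bound holds with $c_2=Nl+2l+2$.

For the lower bound, shift time so that $\theta=0$. By Lemma 1, it suffices to find a positive integer $k$ such that $r\ge\|e\|_{[0,1]}/k$ always holds when $T_0=k$.

Suppose there is none. For each $k$, take costs $f_i^k$, delays $\tau_{ij}^k$ and errors $e^k$ violating this inequality. The substitution $f_i(x)\mapsto a^{-2}f_i(x^*+ax)$ with $a>0$ preserves Assumption 2 and divides both $e$ and $r$ by $a$. We may therefore assume

$$x^*=0,\qquad\|e^k\|_{[0,1]}=1,\qquad r<1/k.$$

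By Lemma 2(i), a subsequence of $e^k$ converges locally uniformly to some $e\ne0$ with $e_i\in\mathcal T_q(\omega_i)$. The limit has two properties.

(a) *For every link $(j,i)$ and every $t'\ge0$, the function $e_i-e_j$ has a zero in $[t',t'+\Delta_{ij}]$.*

Take $t=t'+\sup\tau_{ij}^k$, which lies in $[0,k]$ for large $k$. The point $t-\tau_{ij}^k(t)$ belongs to $[t',t'+\Delta_{ij}]$, and $\|e_i^k-e_j^k\|<1/k$ there. A limit point gives the required zero.

(b) *If $S\in\mathcal S$ and $e_j=z$ for all $j\in S$, then $z$ is constant. If $S=\mathcal V$, then $z=0$.*

For fixed $t\ge0$ and $k\ge t$, Assumption 2 gives

$$m\|z(t)-z(0)\|\le\|\nabla F_S^k(z(t))-\nabla F_S^k(z(0))\|\le\frac Nk+2Nl\|e^k-e\|_{[0,t]}\to0.$$

Thus $z$ is constant on $[0,\infty)$, and on $\mathbb R$ by analyticity. If $S=\mathcal V$, then also

$$m\|z(0)\|\le\|\nabla F_{\mathcal V}^k(z(0))\|\le\frac1k+Nl\|e^k-e\|_{[0,1]}\to0.$$

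Now let $\omega$ be the largest absolute frequency that actually occurs in $e_1,\dots,e_N$, and suppose it occurs in $e_{i_0}$. All differences $e_i-e_j$ belong to $\mathcal T_{2q}(\omega)$. By (a) and Lemma 3, every link with $e_i\ne e_j$ satisfies $\Delta_{ij}\omega\ge\pi$.

If $\omega=0$, there is no such link. All $e_i$ then coincide, and (b) gives $e=0$, a contradiction.

If $\omega>0$, put $K=\{j:e_j=e_{i_0}\}$. Each $j\in K$ has $\omega_j\ge\omega$, and each link in $\partial K$ has $\Delta_{ij}\omega\ge\pi$. By (C), $K$ contains a member of $\mathcal S$. Then (b) makes $e_{i_0}$ constant, contradicting $\omega>0$. ∎

**Theorem 2.** *For a class $\mathcal P$ defined by Assumptions 1–4, the following statements are equivalent.*

(i) *Some protocol solves $\mathcal P$.*

(ii) *Condition (C) holds.*

(iii) *There are parameters for the above protocol and constants $\Gamma\ge1$, $\alpha>0$, all depending only on $\mathcal P$, such that every instance satisfies*

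$$\max_i\|x_i(t)-x^*\|\le\Gamma X\mathrm e^{-\alpha t}\quad(t\ge0),\qquad X=\|h\|_{[0,1]}+\max_i\|\nabla f_i(x^*)\|.\tag{9}$$

*Proof.* Clearly (iii) implies (i).

**(i) implies (ii).** Suppose $K$ violates (C), and put $\omega=\min_{k\in K}\omega_k$. Since $K\ne\mathcal V$, its boundary is nonempty. Thus $\omega>0$, and $\pi/\omega\le\Delta_{ij}\le\bar\tau$ on $\partial K$.

Take $f_i=0$ on $K$ and $f_i(x)=m\|x\|^2/2$ elsewhere. Every member of $\mathcal S$ has an agent outside $K$, so Assumption 2 holds, and $x^*=0$. On $\partial K$ use the admissible delay

$$\tau(t)=t-\frac\pi\omega\Big\lfloor\frac{\omega t}\pi\Big\rfloor,\tag{10}$$

and on the other links use any admissible delays.

Let $x$ be a closed-loop solution with zero disturbance. Add $w\sin\omega t$ to $x_i$ for each $i\in K$. The new trajectory satisfies (2) with the same inputs and the admissible disturbances $d_i=\omega w\cos\omega t$ on $K$.

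No gradient measurement changes, and neither does any relative state on a link outside $\partial K$. The links in $\partial K$ are read only at zeros of $\sin\omega t$. Thus all measurements are unchanged, and the new trajectory is also a closed-loop solution. The two solutions cannot both converge to $0$, so (i) fails.

**(ii) implies (iii).** We proceed in five steps.

*Step 1: parameters.* Take $T_0,c_1,c_2$ from Theorem 1 with $q=2p$. This fixes $c_3$ and $c_4$. Choose $b$ so large that

$$2^{-b}\max\big\{(2c_3+1)(4Ac_4b)^{q-1},\ 1+lc_3\big\}\le\tfrac12.\tag{11}$$

This fixes $\varepsilon$, $T_1$ and $J=(2(\bar\tau+T_0)/\varepsilon)^\kappa$. Next choose $M$ so large that

$$J\kappa\ln(2MT_1/\varepsilon)\le M/2.\tag{12}$$

Let $\sigma=\max_i\sigma_i$, and let $W$ be the first window. In that slot $r\le(N+1)\sigma$, so (8) gives $\|h\|_W\le(N+1)\sigma/c_1$. Also $\|\nabla f_i(x^*)\|\le\sigma+l\|h\|_W$. By Lemma 1, we can choose $\Lambda$, depending only on the class, so that

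$$\|h\|_{[0,t_0+T]}\le\Lambda\sigma,\qquad\max_i\|\nabla f_i(x^*)\|\le\Lambda\sigma.\tag{13}$$

Conversely, $\sigma\le\max_i\|\nabla f_i(x^*)\|+(3l+2)\|h\|_W$. Lemma 1 therefore gives $\sigma\le c_5X$ for a class constant $c_5$.

*Step 2: start-up.* If $\sigma=0$, then $h=0$, all $\rho_i$ remain zero, and $x_i\equiv x^*$. Assume $\sigma>0$.

By (7) and (13), each reading in the second start-up step differs from the sender's $\rho_j$ by at most $2\Lambda\sigma$. The maximum of the $\rho_i$ starts at $8N^2\Lambda\sigma$ and rises by at most $2\Lambda\sigma$ per slot. After $d$ full cycles, an agent at distance $d$ from an initial maximizer has $\rho_i\ge(8N^2-2d)\Lambda\sigma$. Hence, at the end,

$$6N^2\Lambda\sigma\le\rho_i\le10N^2\Lambda\sigma\quad\text{for all }i.$$

All amplitudes exceed $2\Lambda\sigma$, and the $k_i$ differ by at most one. The agents therefore obtain the same $R_0$, and

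$$6N^2\Lambda\sigma\le R_0\le20N^2\Lambda c_5X.\tag{14}$$

We now prove by induction that, at the start of epoch $k$, the agents have common data satisfying

$$\hat h\in\mathcal F,\qquad\|h-\hat h\|_{I_k}\le R,\qquad\max_i\|\nabla f_i(x^*)-\hat g_i\|\le R,\qquad R=2^{-k}R_0.\tag{15}$$

For $k=0$ this follows from (13) and (14). Assume it for some $k$.

*Step 3: at least half of the rounds are accepted.* Every listed $\eta$ has $\|h-\eta\|_{I_k}\le2R$. In a test slot, therefore, $r_i\le(4l+4)R$ and $\|g_i(\theta)-\hat g_i\|\le(2l+1)R$. The reported vectors thus lie in the prescribed ball, and the broadcasts are correct by (7). The agents keep identical lists, and

$$|\tilde r-r|\le\varepsilon R,\qquad\|\tilde g_i-g_i(\theta)\|\le\varepsilon R.$$

Theorem 1 applies to each test, because $h_i-\eta_i\in\mathcal T_q(\omega_i)$.

By (15), the initial list contains some $h^\circ$ with $\|h-h^\circ\|_{I_k}\le\varepsilon R$. If $h^\circ\in\mathcal H(\eta)$ in a round, then $\|h-\eta\|_W\le2\varepsilon R$. By (8), $\tilde r\le(2c_2+1)\varepsilon R$, and the round is accepted. Hence $h^\circ$ is never deleted.

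By Lemma 2(ii) on $W$, the current list splits into at most $J$ sets of diameter at most $\varepsilon R$ on $W$. The choice of $\eta$ therefore gives $\#\mathcal H(\eta)\ge\#\mathcal H/J$. After $\mu$ rejected rounds,

$$1\le\#\mathcal H\le(2T/\varepsilon)^\kappa\mathrm e^{-\mu/J}.$$

By (12), $\mu\le M/2$.

*Step 4: the error is halved.* In an accepted round, $r\le(2c_2+2)\varepsilon R$, so (8) gives

$$\|h-\eta\|_W\le c_3\varepsilon R.\tag{16}$$

Consequently $h^\circ$ meets the requirement of the update, and $\hat h^+$ exists.

Let $E$ be the union of the accepted test windows. Then $|E|\ge M/2$ and $\|h-\hat h^+\|_E\le(2c_3+1)\varepsilon R$. The interval $I_k\cup I_{k+1}$ has length $2MT_1\le4c_4b|E|$. Lemma 1 and (11) give

$$\|h-\hat h^+\|_{I_{k+1}}\le(4Ac_4b)^{q-1}(2c_3+1)\varepsilon R\le R/2.$$

By (16) and (11), we also have $\|\hat g_i^+-\nabla f_i(x^*)\|\le(1+lc_3)\varepsilon R\le R/2$. This proves (15) for $k+1$.

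*Step 5: the trajectory.* Every function played by agent $i$ in epoch $k$ is within $4\cdot2^{-k}R_0$ of $h_i$ on $I_k$. During start-up the corresponding bound is $3R_0$. By (4) and (5), in a slot starting at $t'$,

$$\|x_i(t)-x^*\|\le\|h_i(t)-\psi(t)\|+\|h_i(t')-\psi(t')\|+\|x_i(t')-x^*\|.$$

The last term is the error of the function played in the preceding slot, or $\|h_i(0)\|$ in the first slot. So the error is at most $9R_0$ during start-up and at most $16\cdot2^{-k}R_0$ on $I_k$. With (14), this yields (9) with $\alpha=(\ln2)/T$. ∎

**Remark 4.** The necessity proof also applies to a centralized controller that knows the costs, the delays and the matrices $B_i,C_i$. It is a worst-case statement about the class. For a known frequency and a favorable sampling pattern, rejection beyond the Nyquist frequency can be possible [3].

**Remark 5.** By (1), $\|\dot e(t)\|\le c'\|e\|_{[t,t+1]}$ on $\mathcal T_q(\omega)$. Together with Lemma 1 and (5), this shows that $u_i+d_i$ also decays exponentially. In particular, bounded disturbances lead to bounded inputs.

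### 3.2 Optimization protocol without prior bounds

The bounds used in the design can be dispensed with if asymptotic convergence is sufficient.

**Theorem 3.** *Let $\mathcal P_1,\mathcal P_2,\dots$ be classes defined by Assumptions 1–4 with the same $\mathcal G$, $n$ and $\mathcal S$, along which $1/m$, $l$, $s$, $\omega_i$, $\bar\tau$ and $\Delta_{ij}$ are nondecreasing. If every class satisfies (C), then a single protocol solves all of them.*

*Proof.* The sufficiency proof used Assumption 3 only through $h\in\mathcal F$, so it is valid for any order $p$. Let $s_\nu$ be the order bound of $\mathcal P_\nu$, and put $p_\nu=s_\nu+1+\sum_{\mu<\nu}p_\mu$. Let $\Gamma_\nu$ be the constant in (9) for $\mathcal P_\nu$ and order $p_\nu$. Set $\delta_\nu=1/(\nu\Gamma_{\nu+1})$.

Agent $i$ keeps a function $\phi_i$ and a vector $\gamma_i$, both initially zero. Stage $\nu$ has two parts, each of predetermined length.

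1. Run the protocol for $\mathcal P_\nu$ and order $p_\nu$ through its start-up and $L_\nu$ epochs. Use $g_i-\gamma_i$ in place of $g_i$, and $U_i-\phi_i$ in place of $U_i$. Then add the final estimate $\hat h_i$ to $\phi_i$. An agent that stops in the start-up, or cannot execute an instruction, plays $0$ for the rest of this run and takes $\hat h_i=0$.

2. Return to the variables $U_i$ and play $\phi_i$ for one slot. Round $g_i(\theta)$ to the nearest point $\tilde g_i$ of a fixed finite $\delta_\nu$-net in the ball of radius $\nu$. Broadcast these points around $\phi$ with amplitude $3\delta_\nu$, reading every bit string as some point of the net. Set $\gamma_i=\tilde g_i-N^{-1}\sum_j\tilde g_j$, and play $\phi_i$ for one more slot.

Let $\phi^\nu,\gamma^\nu$ be the values at the start of stage $\nu$. Whatever happened earlier, $\|\gamma_i^\nu\|\le2\nu$, and $U_i=\phi_i^\nu$ at that instant.

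Fix an instance, and consider only $\nu$ so large that it belongs to $\mathcal P_\nu$. The first part of the stage is the protocol of Theorem 2 applied to the costs $f_i(x)-(\gamma_i^\nu)^{\mathsf T}x$, which satisfy Assumption 2. Let $x^\nu$ minimize their sum. The unknown signal of this run is

$$h_i^\nu=h_i+x^*-x^\nu-\phi_i^\nu.$$

It has order at most $p_\nu$ and the bandwidth allowed in $\mathcal P_\nu$. Let $X_\nu$ be the quantity $X$ in (9) for this run.

The length of the second part does not depend on $L_\nu$. By (14), (15) and Lemma 1, we can therefore fix $L_\nu$ in advance so that

$$\max_i\|h_i^\nu(t)-\hat h_i(t)\|\le\delta_\nu X_\nu/\nu^2\tag{17}$$

throughout the second part and the following unit of time. Since $h_i^{\nu+1}=h_i^\nu-\hat h_i+x^\nu-x^{\nu+1}$, it follows that

$$X_{\nu+1}\le\frac{\delta_\nu X_\nu}{\nu^2}+\|x^\nu-x^{\nu+1}\|+\max_i\|\nabla f_i(x^{\nu+1})-\gamma_i^{\nu+1}\|.\tag{18}$$

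Below, implied constants may depend on the instance. Strong convexity gives $\|x^\nu-x^*\|=O(\nu)$. Hence (18) gives $X_{\nu+1}\le X_\nu/\nu^2+O(\nu)$, and so $X_\nu=O(\nu)$.

For large $\nu$, the right side of (17) is thus at most $\delta_\nu$, and the broadcasts in the second part are correct. Then $\sum_i\gamma_i^{\nu+1}=0$, so $x^{\nu+1}=x^*$.

For all large $\nu$, it follows that $\tilde g_i=\nabla f_i(x^*)+O(\delta_\nu)$, and the same holds for $\gamma_i^{\nu+1}$. Now (18) gives $X_{\nu+1}=O(\delta_\nu)$. By (9), (17) and (5), the error throughout stage $\nu+1$ is $O(\Gamma_{\nu+1}\delta_\nu+\delta_{\nu+1})=O(1/\nu)$. ∎

**Corollary 1.** *Fix a strongly connected digraph and the dimension $n$. Consider costs with Lipschitz gradients and exosystems of any finite order with imaginary spectrum. In each of the following two settings, one protocol achieves $x_i(t)\to x^*$ for all instances:*

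(i) *every $f_i$ is strongly convex, and the delays are bounded and measurable;*

(ii) *$\sum_if_i$ is strongly convex, and the delays are constant.*

*If the bounds in Assumptions 2–4 are known, exponential convergence is achievable in both settings.*

*Proof.* Take $1/m=l=\omega_i=\bar\tau=\nu$ and $s=\nu+1$. For (i), let $\mathcal S$ consist of all nonempty sets and put $\Delta_{ij}=\nu$. For (ii), put $\mathcal S=\{\mathcal V\}$ and $\Delta_{ij}=0$. In both cases (C) holds, so Theorems 2 and 3 apply. ∎

**Remark 6.** Corollary 1(i) remains true if agent $i$ sees only $g_i$ and the sum $y_i=\sum_{j\in\mathcal N_i}a_{ij}y_{ij}$ with known weights $a_{ij}>0$, as in [18]. To see this, use $\|y_i\|$ in (6) and enlarge $c_2$. In the proof of Theorem 1, property (b) makes every $e_i$ constant, and the limit of $y_i$ gives $\sum_ja_{ij}(e_i-e_j)=0$. Strong connectivity and (b) then give $e=0$. For signalling, read $y_i/a_{ij}$ in place of $y_{ij}$. This multiplies the error in (7) by at most $\chi=\max_{(j,i)\in\mathcal E}\sum_ka_{ik}/a_{ij}$, so it suffices to multiply the initial $\rho_i$ and the amplitudes $3R$ and $3\delta_\nu$ by $\chi$.

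### 3.3 Optimization protocol under aperiodic sampling

Suppose each link holds its last relative-state sample. The sampling instants start at $0$, tend to infinity, have gaps at most $T_{\max}$, and may differ between links. The age of the held sample is then a delay satisfying Assumption 4 with $\bar\tau=\Delta_{ij}=T_{\max}$.

**Corollary 2.** *Let Assumptions 1–3 hold with $\mathcal S=\{\mathcal V\}$ and $\omega_i=\omega$ for all $i$.*

(i) *A protocol that converges for all instances with a common delay $\tau(t)\in[0,\bar\tau]$ exists if and only if $\bar\tau\omega<\pi$.*

(ii) *A protocol that converges for all instances with sampling gaps at most $T_{\max}$ exists if and only if $T_{\max}\omega<\pi$.*

*In both cases, exponential convergence is then achievable.*

*Proof.* Sufficiency follows from Theorem 2. For necessity, repeat the first part of its proof with $K=\{1\}$ and the delay (10) on every link. This common delay is periodic sampling with period $\pi/\omega$. ∎

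## 4 Example

Consider five scalar agents on the following unbalanced digraph, with $\bar\tau=100$ and a common bandwidth $\omega$.

| Link | 1→2 | 2→3 | 3→4 | 4→5 | 5→1 | 1→3 |
|---|---|---|---|---|---|---|
| Delay range | 0.5 | 4 | 1 | 2 | 6 | 3 |

One possible set of costs is

$$f_1=x^2+3\cos x,\quad f_2=-3\cos x,\quad f_3=2x^2-8x,\quad f_4=-x^2,\quad f_5=0.$$

Three of them are nonconvex. Their sum is $2x^2-8x$, so $x^*=2$, and we may take $m=2$ and $l=5$. By Remark 2, the exact thresholds can be read from the table.

If $\mathcal S=\{\mathcal V\}$, the links with $\Delta_{ij}\omega<\pi$ must connect all agents. Adding links in increasing order of range first connects the graph at range $3$. This class is therefore solvable exactly when $\omega<\pi/3$.

The costs $f_1+f_2$ and $f_3$ are also strongly convex. If this is known, take $\mathcal S=\{\{1,2\},\{3\},\mathcal V\}$. The components $\{1,2\}$ and $\{3,4,5\}$ now suffice, and the exact condition becomes $\omega<\pi/2$. At $\omega=\pi/2$, both links incident to agent 5 may be sampled every two time units. An oscillation $\sin(\pi t/2)$ of $x_5$ is then invisible to every agent.

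Neither threshold depends on $\bar\tau$ or on the order of the exosystems.

## 5 Conclusion

For the classes defined by Assumptions 1–4, condition (C) decides whether distributed optimization is possible from local gradients and delayed relative states. Whenever it is possible, it is possible at an exponential rate without knowing the exosystems. For strongly convex local costs, no bounded delay is an obstruction. Our construction relies on a common clock, a known graph, exact measurements and very large lists of hypotheses, and some of its constants come from compactness arguments. It remains open whether an efficient, noise-tolerant protocol can attain the same boundary.
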